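# Product-form approximation of k-limited polling systems, uniformly up to critical load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cyclic polling model with a fixed number $N$ of $k$-limited queues, Poisson arrivals, nonzero switch-over time, and service and switch-over times that have an exponential moment. Fix the service limits and keep the arrival rates away from zero. We prove that the stationary joint queue-length distribution at the server's decision epochs is within total variation distance $\varepsilon$ of a linear combination of $O(\log^{2N}(1/\varepsilon))$ products of explicit geometric distributions. The number of terms does not grow when one, several or all queues approach critical load. For constant or phase-type times with rational parameters, a least-squares method computes the distribution and the mean waiting times in time polynomial in $\log(1/\varepsilon)$ and the bit length of the arrival rates. We also give an exact formula in terms of nested Fredholm resolvents. When exactly one queue becomes critical, we prove that the singular-perturbation expansion, whose leading term was found by Boon and Winands, converges.

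## 1 Introduction

This paper studies the steady state of a polling model with $N$ queues, in which at most $k_i$ customers are served per visit to queue $i$. Such limits keep cycles short and allow a designer to favour some queues over others [7]. To choose them, one needs the queue-length distribution at general load. The hardest loads are those near instability, where several queues may be close to their limits at once.

The $k$-limited discipline lacks the branching property on which most exact polling results rest [23]. Exact solutions are available for two queues when both limits equal one [8, 10], or when one queue is served exhaustively [19]. In other cases one uses power series [3], iteration of transforms [2, 20] or decomposition [24]. To our knowledge, none of these methods has an error bound that remains useful as the system approaches instability.

Boon and Winands [4, 5] let one of two queues become critically loaded, with exponential service and switch-over times. They found that its scaled length is exponential and independent of the other queue, which behaves as a vacation model. They propose this limit as a basis for approximation at general load, and they leave open both the steady-state distribution and the case of several critical queues; see also [6].

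We give an approximation that is uniformly accurate up to the whole stability boundary. We assume Poisson arrivals, light-tailed service and switch-over times, and nonzero total switch-over time. The number $N$ is arbitrary but fixed, and our constants are polynomial in the $k_i$ and $1/\lambda_i$.

- Theorem 1 shows that $O(\log^2(1/\varepsilon))$ geometric terms per queue give accuracy $\varepsilon$. This holds however many queues are nearly critical, and whatever their relative distances to criticality.
- Theorem 2 computes such an approximation from the balance equations. The distance to instability enters the size of the problem only through its logarithm.
- Theorem 3 expresses the exact distribution through the systems in which some queues are saturated.
- Theorem 4 uses this expression to turn the limit of [5] into a convergent expansion, for one critical queue among $N$.

The starting point is Example 4 of [5], where overloaded queues act as additional switch-over time. We apply this picture to a stable system, one length scale at a time. It yields an analytic continuation of the generating function into a sector whose angle does not depend on the load.

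Several tools are borrowed. Sums of geometric terms appear in the compensation approach [1] and in [9], for special or perturbed walks in the quarter plane. Exponentially clustered poles go back to Newman [22] and were combined with least squares in [14]. Least squares was applied to stationary equations in [11]. Moment bounds by induction from the least to the most loaded station are used in [15], and our coupling adapts that of Mineka [21]. The factorization in Section 5 follows the cluster method of many-body scattering [25]; a close two-dimensional analogue is in [18].

## 2 Model description

One server visits $Q_1,\dots,Q_N$ cyclically, where $N\ge2$. It leaves $Q_i$ after $k_i$ services, or earlier if $Q_i$ is empty, and it keeps switching when the system is empty. Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$ and are served in order of arrival.

Service times $B_i$ have mean $b_i>0$. The switch-over time after $Q_i$ is $S_i$, and $S=\sum_iS_i$ has mean $s>0$. All these variables are independent. We assume that
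$$\beta_i(t)=\mathbb E[e^{tB_i}],\qquad \sigma_i(t)=\mathbb E[e^{tS_i}]$$
are finite for $t<t_0$, for some $t_0>0$. Write $\sigma=\prod_i\sigma_i$, $[N]=\{1,\dots,N\}$, $\rho_i=\lambda_ib_i$, $\rho_A=\sum_{i\in A}\rho_i$ and $\rho=\rho_{[N]}$.

The system is stable if and only if $u_i=\rho+\lambda_is/k_i<1$ for all $i$ [13]. The mean cycle time is then $T=s/(1-\rho)$. We measure the distance of $Q_i$ to criticality by
$$\delta_i=1-\frac{\lambda_iT}{k_i}=\frac{1-u_i}{1-\rho},\qquad \delta=\min_i\delta_i .$$

Divide a cycle into $H=N+\sum_ik_i$ *slots*, numbered modulo $H$. Queue $i$ has a set $\mathcal H_i$ of $k_i$ service slots, followed by a switch-over slot $h_i$. A service slot is skipped, in zero time, if its queue is empty.

The queue lengths $q\in\mathbb N^N$ at the starts of the slots form a Markov chain. The empty state is reachable from every state and can recur after one cycle. Let $\pi_h$ be the stationary law of $q$ at slot $h$, with expectation $\mathbb E_h$ and generating function $F_h(x)$. On average $\lambda_iT$ customers are served at $Q_i$ per cycle, so
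$$\sum_{h\in\mathcal H_i}\pi_h(q_i=0)=k_i\delta_i. \tag{1}$$

The family $\pi=(\pi_h)$ determines the usual performance measures. The customers behind one who enters service are those who arrived during its wait. Hence the mean waiting time is
$$\mathbb E[W_i]=\frac1{\lambda_i^2T}\sum_{h\in\mathcal H_i}\mathbb E_h[(q_i-1)^+]. \tag{2}$$
Put $t=t(x)=\sum_j\lambda_j(x_j-1)$, and let $\Pi_i$ extract the constant term in $x_i$. By renewal-reward, the generating function at an arbitrary time is
$$\frac1T\sum_i\Big(\frac{\beta_i(t)-1}{t}\sum_{h\in\mathcal H_i}(F_h-\Pi_iF_h)+\frac{\sigma_i(t)-1}{t}F_{h_i}\Big).$$

**Constants.** Let $\Gamma=\sum_i(k_i+1/\lambda_i)$. The symbols $C$ and $1/c$ denote quantities of the form $\Gamma^{O(1)}$, which may change from line to line. Every $O(1)$ depends only on $N$ and the laws of the $B_i$ and $S_i$. In particular, $C$ and $c$ *do not deteriorate as $\delta_i\downarrow0$*. In a stable system $\lambda_i<1/b_i$ and $T\le s+\sum_ik_ib_i$, so $1-\rho\ge c$.

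## 3 Analysis

Throughout this section the system is stable.

### 3.1 Balance equations

For $J\subseteq[N]$, consider the chain on $\mathbb Z^N$ in which a slot of $Q_i$ is skipped exactly when $i\in J$ and $q_i=0$. The queues outside $J$ are *saturated*: they use all their slots, and their lengths may become negative.

We identify a family $\mu=(\mu_h)$ of measures with its generating functions. With $g_i=\beta_i(t)/x_i$, the transition operator of this chain is
$$(P_J\mu)_{h+1}=\begin{cases}g_i\mu_h+\mathbf 1\{i\in J\}(1-g_i)\Pi_i\mu_h,&h\in\mathcal H_i,\\ \sigma_i(t)\mu_h,&h=h_i.\end{cases} \tag{3}$$
Put $L_J=I-P_J$ and $L=L_{[N]}$. The balance equations read $L\pi=0$. All norms of families include a sum over $h$, and $|q|=\sum_j|q_j|$.

Any variable $x_j$ with $j\notin J$ can be *frozen* at a nonzero complex value in (3). Give the other variables positive values and set $\|\mu\|_x=\sum_{h,q}|\mu_h(q)|x^q$, where $q$ runs over the coordinates that are not frozen.

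Let $t'=\operatorname{Re}t(x)<t_0$ and $\hat g_j=\beta_j(t')/|x_j|$. Given the duration of a slot, the arrival counts are independent Poisson variables. Therefore one slot multiplies the norm by at most its *slot factor*. This factor is $\sigma_j(t')$ for a switch-over, $\hat g_j$ for a service slot of $j\notin J$, and $\max(1,\hat g_j)$ for a service slot of $j\in J$. Thus
$$\|P_J^H\mu\|_x\le w_J(x)\|\mu\|_x,\qquad w_J(x)=\sigma(t')\prod_{j\notin J}\hat g_j^{\,k_j}\prod_{j\in J}\max(1,\hat g_j)^{k_j}. \tag{4}$$
In this section we always have $1\le|x_j|\le1+c$, with $c$ so small that every slot factor is at most $e^{1/H}$. An incomplete cycle then costs at most a factor $e$.

### 3.2 Main results

For an integer $p\ge1$, define the ratios
$$\Theta_i=\Big\{1-\tfrac1{10}\delta_i2^{j/p}:\ j=0,1,\dots,p^2\Big\}\cap[0,1).$$
Let $V_p$ be the real span of the product forms $q\mapsto\theta_1^{q_1}\cdots\theta_N^{q_N}$ with $\theta_i\in\Theta_i$. Its dimension is at most $M^N$, where $M=p^2+1$.

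**Theorem 1.** *For every stable system as in Section 2 and every $p\ge1$, there is a family $\mu\in V_p^H$ with*
$$\|\pi-\mu\|_1\le Ce^{-cp}.$$
*Hence, for $0<\varepsilon<1$, each $\pi_h$ is within $\varepsilon$ of a linear combination of at most $(C\log(2/\varepsilon))^{2N}$ geometric product forms, uniformly in $\delta_1,\dots,\delta_N$.*

**Theorem 2.** *In the same setting, there is a unique $\pi^{(p)}$ that minimizes $\|L\mu\|_2$ over all $\mu\in V_p^H$ with $\sum_q\mu_1(q)=1$. It satisfies*
$$\sum_{h,q}(1+|q|)\,\big|\pi^{(p)}_h(q)-\pi_h(q)\big|\le(\Gamma/\delta)^{O(1)}e^{-cp}. \tag{5}$$
*Suppose in addition that $\lambda$ is rational, and that each $B_i$ and $S_i$ is a rational constant or phase-type with rational parameters. For fixed $N$ and fixed distributions, one can then compute $\pi$ in the norm (5), and all $\mathbb E[W_i]$, to accuracy $\varepsilon$ in time polynomial in $\Gamma$, $\log(1/\varepsilon)$ and the bit length of $\lambda$.*

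### 3.3 Three estimates

Fix a queue $i$, let $J=[N]\setminus\{i\}$, and write $y=x_i$. For $y=(1+v)e^{\pm\mathrm i\omega}$ with $v>0$ and $0\le\omega\le\pi$, put
$$d=\delta_i+\omega,\qquad A=\{j:\delta_j>d\},\qquad a=(\operatorname{Re}y-1)^+.$$
Note that $d<5$, $A\subseteq J$ and $a\le v$.

For $0\le z\le c$, let $t_z$ be the smallest nonnegative solution of
$$t=\lambda_iz+\sum_{j\in A}\lambda_j(\beta_j(t)-1). \tag{6}$$
Since $1-\rho_A\ge c$, it exists, increases with $z$, and is within $Cz^2$ of $\lambda_iz/(1-\rho_A)$. Set $\xi_j(z)=\beta_j(t_z)$ for $j\in A$, and $\xi_j(z)=1$ for $j\in J\setminus A$. Then $1\le\xi_j(z)\le e^{Cz}$.

**Lemma 1.** *If $0<v\le cd$, then*
$$w_J(\xi(a),y)\le e^{-cdv},\qquad w_J(\xi(v),1+v)\le e^{Cdv}.$$

*Proof.* Let $0\le z\le v$, $|y'|=1+v$ and $\operatorname{Re}y'\le1+z$. At the point $(\xi(z),y')$ we have $t'\le t_z$, so the slots of the queues in $A$ have factor one. Expanding the other factors gives
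$$\log w_J(\xi(z),y')\le\lambda_iT_Az-k_iv+Cv^2,\qquad T_A=\frac{s+\sum_{j\notin A}k_jb_j}{1-\rho_A}.$$
Substituting $\lambda_j=k_j(1-\delta_j)/T$ and $s=(1-\rho)T$ yields the identity
$$\lambda_iT_A=k_i+\frac{k_i}{1-\rho_A}\Big(-(1-\rho)\delta_i+\frac1T\sum_{j\notin A}k_jb_j(\delta_j-\delta_i)\Big). \tag{7}$$
Since $\delta_j-\delta_i\le\omega$ for $j\notin A$, we obtain, with $c\le1/2$,
$$\log w_J(\xi(z),y')\le(C\omega-c\delta_i)z-(v-z)+Cv^2. \tag{8}$$
The choice $z=v$, $y'=1+v$ proves the second claim.

For the first claim take $z=a$, $y'=y$. If $a=0$, the right side of (8) is at most $-v/2$. If $a>0$, then $v-a\ge1-\cos\omega\ge\omega^2/5$, and the right side is at most
$$-c\delta_iv-\tfrac1{10}\omega^2+C\omega v+Cv^2\le-c\delta_iv-\tfrac1{20}\omega^2+Cv^2.$$
One of $\delta_i$ and $\omega$ is at least $d/2$. So the two negative terms together are at most $-cdv$, and they dominate $Cv^2$ when $v/d$ is small enough. ∎

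**Lemma 2.** *Let $f(q)=\exp(c\sum_j\delta_jq_j)$. Then $\mathbb E_h[f]\le C$ for all $h$, and $\mathbb E_h[f;\,q_i=0]\le C\delta_i$ for $h\in\mathcal H_i$.*

*Proof.* If two copies of the chain use the same arrival vector in each slot, their coordinatewise order is preserved. The arrival vector of a slot is an increasing function of independent variables, namely the duration and $N$ uniform variables. It is therefore associated [12], which means that increasing functions of it have nonnegative covariance.

By the conditional covariance formula, a slot maps associated laws to associated laws. Starting from the empty state and passing to the limit, we see that each $\pi_h$ is associated. With (1), this gives
$$\mathbb E_h[g;\,q_i=0]\le k_i\delta_i\,\mathbb E_h[g]\qquad(h\in\mathcal H_i) \tag{9}$$
for every increasing $g\ge0$. So the second claim follows from the first.

By Hölder's inequality it suffices to prove $\mathbb E_h[e^{c\delta_iq_i}]\le C$ for each $i$. We use induction in order of decreasing $\delta_i$. Take $\omega=0$, $v=c\delta_i$ and $x=(\xi(v),1+v)$. The queues in $A$ have $\delta_j>\delta_i$. For small $c$, the induction hypothesis and Hölder's inequality therefore give $\mathbb E_h[\xi(v)^{q_J}]\le C$.

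Let $m_h$ be the slot factors of $P_J$ at $x$. Since $|1-g_i(x)|\le Cv$, the balance equations give
$$F_{h+1}(x)\le m_hF_h(x)+Cv\,\mathbf 1\{h\in\mathcal H_i\}\,\mathbb E_h[\xi(v)^{q_J};\,q_i=0]. \tag{10}$$
The same recursion holds for the chain started empty, which is stochastically smaller than the stationary chain. By Lemma 1, $\prod_hm_h\le e^{-c\delta_iv}<1$. So the generating functions of that chain stay bounded at $x$, and $F_h(x)<\infty$ by Fatou's lemma.

Now iterate (10) around one cycle and apply (9). This gives $c\delta_ivF_h(x)\le Cv\delta_i$, so $F_h(x)\le C$. ∎

In the next lemma $J\subseteq[N]$ is arbitrary, no variable is frozen, and $\mathbf 1_q$ is the unit mass at $q$ in a given slot.

**Lemma 3.** *Let $0\le\gamma\le c$ and $1\le x_j\le e^\gamma$ for all $j$. If $q\le q'$ and $q_j\ge0$ for $j\in J$, then for all $m\ge0$,*
$$\|P_J^m(\mathbf 1_{q'}-\mathbf 1_q)\|_x\le C\big((m+1)^{-1/2}+\gamma\big)\,|q'-q|\,x^{q'}\,w_J(x)^{\lfloor m/H\rfloor}.$$

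*Proof.* The case $m<H$ is trivial, so let $n=\lfloor m/H\rfloor\ge1$. Choose a switch-over slot of positive mean and call it special. In this slot each of the arrival vectors $0,e_1,\dots,e_N$ has probability at least some $p_0\ge c$.

Run two copies $X\le X'$ from $q$ and $q'$ with common arrival vectors, with one exception. If they differ at the start of a special slot, choose $j$ with $X_j<X_j'$. Give them the arrival vectors $(0,e_j)$ with probability $p_0$, the vectors $(e_j,0)$ with probability $p_0$, and equal vectors otherwise. This preserves the marginals and the order, and copies that meet stay together.

Let $\tilde{\mathbb P}$ be obtained by reweighting each step by $x^{\Delta X'}$ and normalizing, where $\Delta X'$ is the increment of $X'$. Each normalizer is at most the slot factor. The norm in question is therefore at most
$$2\,\mathbb E[x^{X'_m};X_m\ne X'_m]\le Cx^{q'}w_J(x)^n\,\tilde{\mathbb P}(X_m\ne X_m').$$

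Put $Y=\sum_jb_j(X'_j-X_j)$, $\tau=n^{-1/2}+2\gamma/\min_jb_j$ and $f(Y)=1-e^{-\tau Y}$. The variable $Y$ can change in two ways.

- The copy $X'$ serves at $Q_j$ while $X$ skips. The mean increment of $Y$ under $\tilde{\mathbb P}$ is then at most $-(1-\rho)b_j+C\gamma\le0$. By concavity, the mean of $f(Y)$ does not increase.
- The slot is special and $Y>0$. Up to a normalizer between $1$ and $e$, the mean increment of $f(Y)$ is
$$-p_0e^{-\tau Y}(1-e^{-\tau b_j})(e^{\tau b_j}-x_j)\le-c\tau^2e^{-\tau Y}.$$

Let $Y_0$ be the initial value and $Y_l$ the value before the $l$-th special slot. It follows that
$$\tilde{\mathbb E}[f(Y_l)]\le\tau Y_0,\qquad\sum_{l=1}^n\tilde{\mathbb E}[e^{-\tau Y_l};Y_l>0]\le CY_0/\tau.$$
Since $\mathbf 1\{Y>0\}=f(Y)+e^{-\tau Y}\mathbf 1\{Y>0\}$, averaging over $l$ gives
$$\tilde{\mathbb P}(X_m\ne X'_m)\le Y_0\Big(\tau+\frac C{n\tau}\Big)\le C\tau Y_0.\qquad∎$$

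### 3.4 Continuation into a sector

Return to $J=[N]\setminus\{i\}$. Let $F(y)$ be $\pi$ with $x_i$ frozen at $y$, so that $F(y)$ is a family of measures on $\mathbb N^J$. The following estimate is the core of the paper.

**Proposition 1.** *There is a $\kappa\in[c,1/2]$ such that $F(y)$, as an $\ell^1$-valued function, extends continuously to*
$$\Omega=\{y:\ |y|\le1+\kappa(\delta_i+|\arg y|)\}$$
*and analytically to its interior. On $\partial\Omega$,*
$$\|F(y)\|_1\le\frac{C\delta_i}{\delta_i+|\arg y|}.$$

*Proof.* The balance equations can be written as $\pi=P_J\pi+\nu$, where
$$\nu_{h+1}=\mathbf 1\{h\in\mathcal H_i\}\sum_{q:\,q_i=0}\pi_h(q)\,\mathbb E[\mathbf 1_q-\mathbf 1_{q+Z-e_i}]$$
and $Z$ is the arrival vector during a service at $Q_i$.

Let $0<v\le\kappa d$ and $x=(\xi(v),1+v)$. For $j\in A$ we have $d<\delta_j$, so $\xi_j(v)\le e^{C\kappa\delta_j}$ for all $j\in J$. For small $\kappa$, Lemma 2 therefore gives
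$$\sum_{h\in\mathcal H_i}\mathbb E_h[x^q;\,q_i=0]\le C\delta_i .$$
Apply Lemma 3 with $\gamma=Cv$, comparing both $q$ and $q+Z-e_i$ with $q+Z$. We have $\mathbb E[(1+|Z|)x^Z]\le C$, and $w_J(x)\le e^{Cd^2}$ by Lemma 1. Hence
$$\|P_J^m\nu\|_x\le C\delta_i\big((m+1)^{-1/2}+d\big)\qquad\text{for }m\le m_0:=\lfloor c/d^2\rfloor. \tag{11}$$
At $m=m_0$ the right side is at most $C\delta_id$.

Now freeze $x_i=y$ and lower the other weights from $\xi(v)$ to $\xi(a)\ge1$. Neither step increases the norm. By (4) and the first bound of Lemma 1,
$$\|(P_J^m\nu)(y)\|_1\le C\delta_id\,e^{-cdv(m-m_0)}\qquad\text{for }m\ge m_0. \tag{12}$$

So the series $\sum_m(P_J^m\nu)(y)$, whose terms are analytic, converges uniformly on the part of $\Omega$ where $v\ge\kappa\delta_i/2$. For $0<v\le\kappa\delta_i$, Lemma 2 shows that $F(y)$ has finite norm with weights $\xi(a)$. Iterating $F=P_JF+\nu$ and using Lemma 1 then shows that the series equals $F(y)$ there. This gives the continuation.

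On $\partial\Omega$ we have $v=\kappa d$, and the bounds (11) and (12) each sum to at most $C\delta_i/d$. ∎

*Proof of Theorem 1.* Fix $i$ and consider the Blaschke product
$$\mathcal B(y)=\prod_{\theta\in\Theta_i}\frac{y-\theta}{1-\theta y}.$$
Let $[\cdot]_+$ retain the nonnegative Fourier modes on the unit circle, and put $\mathcal R_if=f-\mathcal B[f/\mathcal B]_+$. This is the orthogonal projection of the Hardy space $H^2$ onto $H^2\ominus\mathcal BH^2$. That space is spanned by the functions $1/(1-\theta y)$ with $\theta\in\Theta_i$.

Hardy's inequality [16] states that $\sum_n|\hat g(n)|/(n+1)\le\pi\|g\|_{H^1}$. We apply it to $g=\mathcal B'$, whose $H^1$ norm is $|\Theta_i|\le M$. It shows that the Fourier coefficients of $\mathcal B$, and so those of $1/\mathcal B=\overline{\mathcal B}$, have absolute sum at most $1+4M$. Thus $\mathcal R_i$ has norm $O(M^2)$ on $\ell^1$.

For $y\in\partial\Omega$ and $\theta\in\Theta_i$,
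$$1-\Big|\frac{1-\theta y}{y-\theta}\Big|^2=\frac{(1-\theta^2)(|y|^2-1)}{|y-\theta|^2}\ge0. \tag{13}$$
If $d\le2^{p-1}\delta_i$, then at least $p$ ratios satisfy $d/10\le1-\theta\le d/5$. For these, $|y-\theta|\le2d$, so (13) is at least $\kappa/20$. Hence $|\mathcal B(y)|^{-1}\le e^{-cp}$ if $d\le2^{p-1}\delta_i$, and $|\mathcal B(y)|^{-1}\le1$ otherwise.

Move the Cauchy integrals for the coefficients of $[F/\mathcal B]_+$ out to $\partial\Omega$, where $\sum_{n\ge0}|y|^{-n-1}=1/(\kappa d)$. By Proposition 1,
$$\|[F/\mathcal B]_+\|_1\le C\int_0^\pi\frac{\delta_i}{(\delta_i+\omega)^2}\,\frac{d\omega}{|\mathcal B(y)|}\le C(e^{-cp}+2^{-p}).$$
Therefore $\|\pi-\mathcal R_i\pi\|_1\le CMe^{-cp}$.

The family $\mu=\mathcal R_1\cdots\mathcal R_N\pi$ lies in $V_p^H$. A telescoping sum gives $\|\pi-\mu\|_1\le CM^{2N}e^{-cp}$, and the power of $M$ is absorbed by changing $C$ and $c$. ∎

### 3.5 Computing the coefficients

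*Proof of Theorem 2.* We write $D$ for any quantity of the form $(\Gamma p/\delta)^{O(1)}$.

*Step 1: tails in $V_p$.* Number the elements of $\Theta_i$. The functions
$$\frac{\sqrt{1-\theta_l^2}}{1-\theta_ly}\prod_{j<l}\frac{y-\theta_j}{1-\theta_jy}$$
form an orthonormal basis of the range of $\mathcal R_i$. Since $1-\theta_j\ge\delta/10$, each Blaschke factor has modulus at most $(2M+1)/(2M-1)$ on the disc $|y|\le1+\delta/(20M)$. So the basis functions are bounded by $60/\delta$ there. Cauchy's estimates give
$$|\mu(q)|\le De^{-|q|/D}\|\mu\|_2\qquad(\mu\in V_p). \tag{14}$$

*Step 2: stability.* We claim that
$$\|\Delta\|_1\le D\|L\Delta\|_2\qquad\text{if }\Delta\in V_p^H\text{ and }\textstyle\sum_q\Delta_1(q)=0. \tag{15}$$
Let $\hat P$ be the transition operator of a full cycle from slot 1. Slots are contractions in $\ell^1$, so
$$\|\Delta_1-\hat P^n\Delta_1\|_1\le n\|L\Delta\|_1,\qquad\|\Delta_h\|_1\le\|\Delta_1\|_1+\|L\Delta\|_1.$$
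Write $\Delta_1=\sum_q\Delta_1(q)(\mathbf 1_q-\mathbf 1_0)$. Lemma 3 with $J=[N]$ and $\gamma=0$, together with (14), gives $\|\hat P^n\Delta_1\|_1\le Dn^{-1/2}\|\Delta\|_2$. Thus
$$\|\Delta\|_1\le H(n+1)\|L\Delta\|_1+Dn^{-1/2}\|\Delta\|_2.$$
By (14) we also have $\sum_{h,q}|q|\,|(L\Delta)_h(q)|\le D\|\Delta\|_2$. Splitting the sum at $|q|=m$ gives
$$\|L\Delta\|_1\le(Hm^N)^{1/2}\|L\Delta\|_2+Dm^{-1}\|\Delta\|_2.$$
Choose first $n$ and then $m$, both of size $D$, so that the total coefficient of $\|\Delta\|_2$ is at most $1/2$. Since $\|\Delta\|_2\le\|\Delta\|_1$, this proves (15). It also shows that the minimizer exists and is unique.

*Step 3: the error.* Take the family from Theorem 1 and correct the mass of its first component by adding a multiple of one product form. The result $\mu$ satisfies the constraint, and $\|\mu-\pi\|_1\le Ce^{-cp}$. Therefore
$$\|L\pi^{(p)}\|_2\le\|L\mu\|_2\le\|L(\mu-\pi)\|_1\le Ce^{-cp}.$$
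Applying (15) to $\pi^{(p)}-\mu$ gives $\|\pi^{(p)}-\pi\|_1\le De^{-cp}$. By Lemma 2 and (14), both $\pi$ and $|\pi^{(p)}|$ have second moments at most $D$. The Cauchy–Schwarz inequality now gives (5), after powers of $p$ are absorbed in the exponential.

*Step 4: the cost.* By (2) and (5), it suffices to take $p=\lceil C\log(2/(\varepsilon\delta))\rceil$. Each $\delta_i$ is an explicit rational function of the input, so $\log(1/\delta)$ is polynomially bounded. Hence so is the number $HM^N$ of unknowns.

Use the constraint to eliminate one coefficient. This leaves a positive definite linear system. To bound its conditioning, note that the geometric sequences in one variable have Gram matrix $(1/(1-\theta_j\theta_l))_{j,l}$. Its entries are at most $10/\delta$, and its determinant is
$$\frac{\prod_{j<l}(\theta_j-\theta_l)^2}{\prod_{j,l}(1-\theta_j\theta_l)}\ge\Big(\frac\delta{20p}\Big)^{M^2}.$$
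Together with (14) and (15), this shows that the eigenvalues of the system have polynomially bounded logarithms. So polynomially many digits of its entries suffice.

It remains to compute these digits. By (3), $L$ maps a product form to a sum of shifted product forms weighted by arrival probabilities, where a ratio may be replaced by $0$. In one variable, the inner product of two shifted geometric sequences is
$$\Big\langle\frac{y^n}{1-\theta y},\frac{y^{n'}}{1-\theta'y}\Big\rangle=\frac{\theta^{(n'-n)^+}\theta'^{\,(n-n')^+}}{1-\theta\theta'}.$$
Arrival probabilities decay exponentially, so only polynomially many are needed. They are Poisson probabilities or Taylor coefficients of explicit rational functions, and can be computed in polynomial time. Finally, (2) is an explicit rational expression on each product form. ∎

## 4 Discussion

### 4.1 Interpretation

The parameter $d$ examines $Q_i$ on the length scale $1/d$, that is, over about $d^{-2}$ cycles. On this time scale a queue with $\delta_j>d$ empties often, and $\xi_j$ treats it as if it were served exhaustively. A queue with $\delta_j\le d$ skips so few slots that it can be treated as saturated. As $d$ increases, we pass through the same cascade of reduced systems that Example 4 of [5] obtains by increasing the load.

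The accuracy $\varepsilon$ requires only the $O(\log(1/\varepsilon))$ dyadic scales from $\delta_i$ to $\delta_i/\varepsilon$. Each scale needs $O(\log(1/\varepsilon))$ geometric terms. This explains the count in Theorem 1.

### 4.2 Several critically loaded queues

Theorem 1 also covers the regime that is left open in Section 4.3 of [5].

**Corollary 1.** *Fix the service limits and a slot $h$. Consider a sequence of stable systems with arrival rates bounded away from zero, in which $\delta_i\to0$ for all $i$ in a set $I$, at arbitrary relative speeds. Let $q\sim\pi_h$, and let the $U_i$ be independent uniform variables on $[0,1]$, independent of $q$. Then the densities of $(\delta_i(q_i+U_i))_{i\in I}$ are relatively compact in $L^1$. In particular, any weak limit has a density and is also a limit in total variation.*

*Proof.* For fixed $p$, the rescaled geometric distributions converge in $L^1$ to exponential densities with the distinct rates $2^{j/p}/10$. Products of these densities are linearly independent, so the $I$-marginals of the approximants in Theorem 1 have bounded coefficients. The densities are thus eventually within $2Ce^{-cp}$ of a compact set. As $p$ is arbitrary, they form a totally bounded set. ∎

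### 4.3 Limitations

The coefficients in Theorem 1 may be negative, and their number is exponential in $N$. Poisson arrivals are used in (4) and (9). Nonzero switch-over time is used to bound $1-\rho$ from below and to build the coupling. We have not optimized the constants or tested the method numerically.

## 5 Extensions

### 5.1 An exact formula

The saturated systems also determine $\pi$ exactly. Fix radii $r_j\ge1$ with $t(r)<t_0$, and work on the torus $|x_j|=r_j$. Let $\mathcal W_J$ be the space of families of measures on $\mathbb Z^J$ with $\|\mu\|_r<\infty$. Let $\mathcal W_J^+$ be the subspace supported on $\mathbb N^J$. We omit the index when $J=[N]$. The operator $L_J$ acts on $\mathcal W_J$ once the other variables are frozen on the torus.

Call $A\subseteq[N]$ *good* if $w_A(x)<1$ for some positive $x$ with $x_j\le r_j$ on $A$ and $x_j=r_j$ off $A$.

**Lemma 4.** *Let $\rho<1$ and $\delta_j\ge0$ for all $j$. Put $m_j=k_jb_j\delta_j$ and $r_j=\exp(\gamma m_j/\lambda_j)$. For small $\gamma>0$, every set $A$ that omits a queue with $\delta_j>0$ is good.*

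*Proof.* Let $\tau>0$ solve $\tau=\sum_{j\notin A}m_j+\sum_{j\in A}\min(m_j,\rho_j\tau)$, and put $A'=\{j\in A:\rho_j\tau<m_j\}$. Then $\tau=m/(1-\rho_{A'})$, where $m=\sum_{j\notin A'}m_j>0$.

Take $x_j=e^{\gamma\ell_j}$, with $\ell_j=b_j\tau$ on $A'$ and $\ell_j=m_j/\lambda_j$ elsewhere. We have $\sum_j\lambda_j\ell_j=\tau$, and $b_j\tau\ge\ell_j$ on $A$. Hence
$$\log w_A(x)=\gamma\Big(s\tau+\sum_jk_j(b_j\tau-\ell_j)\Big)+O(\gamma^2).$$
Insert $k_j=\lambda_jT+m_j/b_j$. The terms containing $T$ cancel $s\tau$. By Cauchy–Schwarz, what remains of the bracket is
$$\sum_{j\notin A'}m_j\Big(\tau-\frac{m_j}{\rho_j}\Big)\le\frac{m^2}{1-\rho_{A'}}-\frac{m^2}{\rho-\rho_{A'}}<0.\qquad∎$$

**Lemma 5.** *Suppose that all $A\subsetneq J$ are good. If $\mu\in\mathcal W_J$ and $L_J\mu\in\mathcal W_J^+$, then $\mu\in\mathcal W_J^+$. If $J$ is good as well, then $L_J$ is injective.*

*Proof.* Let $E_A$ be the set of $q\in\mathbb Z^J$ whose nonnegative coordinates are exactly those in $A$. Under $P_J$, nonnegative coordinates stay nonnegative. So mass enters $E_A$ only from sets $E_{A'}$ with $A'\subseteq A$.

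Let $A\subsetneq J$, and assume inductively that $\mu$ vanishes on $E_{A'}$ for all $A'\subsetneq A$. On $E_A$ we have $\mu=P_J\mu$, and the queues outside $A$ never skip there. The restriction of $\mu$ to $E_A$ has finite norm at the point $x$ that makes $A$ good. By the slot bounds behind (4), this norm is at most $w_A(x)<1$ times itself, so it vanishes.

If $L_J\mu=0$ and $J$ is good, the same argument applies to $A=J$. ∎

Let $\mathcal A_J$ be the class of operators
$$(Kf)(x)=\int K(x,x'_J)\,f(x'_J,x_{J^c})\prod_{j\in J}\frac{dx'_j}{2\pi\mathrm ix'_j},$$
where the $H\times H$ kernel has an absolutely convergent Fourier series on the torus. In particular, $\mathcal A_\emptyset$ consists of multiplications by matrix functions, such as $L_\emptyset$.

List the subsets of $[N]$ in an order that refines inclusion. For $J\ne\emptyset$ define recursively
$$I-K_J=\Big(L_\emptyset\prod_{\emptyset\ne A\subsetneq J}(I-K_A)\Big)^{-1}L_J, \tag{16}$$
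with the factors in that order from left to right.

**Lemma 6.** *Suppose that $L_A$ is injective on $\mathcal W_A$ for every $A\subsetneq J$ and all frozen values. Then the inverse in (16) exists and $K_J\in\mathcal A_J$. For all frozen values, $L_J$ is Fredholm of index zero on $\mathcal W_J$.*

*Proof.* We use Wiener's lemma: the reciprocal of a nonvanishing absolutely convergent Fourier series is again such a series. It gives $L_\emptyset^{-1}\in\mathcal A_\emptyset$.

Next, suppose that $K\in\mathcal A_A$ and that $I-K$ is injective for all frozen values. We claim that $(I-K)^{-1}-I\in\mathcal A_A$. In the normalized Fourier basis, $K$ is a matrix whose entries are Fourier series in the frozen variables, with summable norms. In particular $K$ is compact on $\mathcal W_A$.

Write $K=K'+K''$, where $K'$ is a finite matrix and the norms of the entries of $K''$ sum to less than one. Then $(I-K'')^{-1}(I-K)$ differs from $I$ in finitely many columns. Inverting it amounts to inverting a finite matrix that is nonsingular at every frozen value. Wiener's lemma now proves the claim.

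We now use induction on $J$. Since $\mathcal A_A\mathcal A_{A'}\subseteq\mathcal A_{A\cup A'}$, we can compute with formal sums of components in the classes $\mathcal A_A$. For a set $B$, deleting all components with $A\not\subseteq B$ respects sums and products.

For $\emptyset\ne A\subsetneq J$, the operator $I-K_A$ is injective by (16), so the claim applies to it. The right side of (16) is therefore a sum of components indexed by subsets of $J$. For $B\subsetneq J$, deletion maps it to $L_B^{-1}L_B=I$. Hence its only components are $I$ and one in $\mathcal A_J$. Finally, $L_J$ is an invertible operator times $I-K_J$, and $K_J$ is compact. ∎

The kernels are continuous, so each inverse $(I-K_A)^{-1}$ in (16) is given by Fredholm's classical series. Regard $K=K_{[N]}$ as a scalar kernel in the variables $z=(x,h)$, where integration over $z$ includes summation over $h$. Its first Fredholm minor is
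$$\mathcal D(z,z')=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det\begin{pmatrix}K(z,z')&K(z,z_l)\\K(z_j,z')&K(z_j,z_l)\end{pmatrix}_{1\le j,l\le n}dz_1\cdots dz_n .$$

**Theorem 3.** *Let the system be stable, and let all proper subsets of $[N]$ be good, as they are for the radii of Lemma 4. Then $\pi\in\mathcal W^+$, and $\mathcal D$ is not identically zero. For every $z'$ with $\mathcal D(\cdot,z')\not\equiv0$,*
$$F_h(x)=\mathrm{const}\cdot\mathcal D((x,h),z')$$
*on the torus. The constant is fixed by requiring that the coefficients of $F_1$ sum to one.*

*Proof.* By Lemmas 5 and 6, $L$ is Fredholm of index zero on $\mathcal W$, and its null vectors lie in $\mathcal W^+$. They are summable invariant measures, hence multiples of $\pi$.

The equation $L\mu=\mathbf 1_0$ has no solution. Indeed, a solution would lie in $\mathcal W^+$, and then $L\mu$ would have total mass zero. So $L$ is not onto, and its null space is exactly the span of $\pi$.

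Continuous null functions of $I-K$ lie in $\mathcal W$, so $I-K$ has nullity one on continuous functions. By Fredholm's second theorem [26], nullity one implies that the first minor does not vanish identically and that each $\mathcal D(\cdot,z')$ is a null function. ∎

### 5.2 Convergence of the singular perturbation

Fix the service limits. Let $\lambda^*$ be a positive rate vector with $\rho<1$, $\delta_N=0$ and $\delta_j>0$ for $j\in J=\{1,\dots,N-1\}$. As in [5], let $B'$ have mean $b_N+s/k_N$ and variance $\operatorname{Var}[B_N]+\operatorname{Var}[S]/k_N$. Put
$$\eta=\frac{2\,\mathbb E[B']}{\sum_{j<N}\lambda_j^*\mathbb E[B_j^2]+\lambda_N^*\mathbb E[B'^2]}.$$

**Theorem 4.** *On a complex neighbourhood of $\lambda^*$ there are analytic functions $\zeta$, $\phi$ and $\psi$ of $\lambda$ such that, for every stable real $\lambda$ in this neighbourhood,*
$$\pi_h(q)=(1-\zeta^{-1})\big(\phi_h(q_J)\,\zeta^{-q_N}+\psi_h(q)\big). \tag{17}$$
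*Here $\phi$ and $\psi$ are analytic in an $\ell^1$ norm with fixed exponentially growing weights. The quotient $\log\zeta/(1-u_N)$ is analytic and equals $\eta$ at $\lambda^*$. Moreover, $\phi(\lambda^*)$ is the stationary law of $Q_1,\dots,Q_{N-1}$ when $Q_N$ is saturated.*

It follows that the law of the stable queues and all scaled moments $(1-u_N)^m\mathbb E_h[q_N^m]$ have convergent power series in $\lambda-\lambda^*$. For $N=2$ and exponential times, the leading term is the limit of [5], with the same $\eta$. The term $\psi$ is the boundary layer near $q_N=0$.

*Proof.* Lemma 4 at $\lambda^*$ gives radii with $r_j>1$ on $J$ and $r_N=1$, for which every proper subset other than $J$ is good. This remains true for real $\lambda$ near $\lambda^*$ and for $r_N\ge1$ near $1$. Write $y=x_N$. The operator $L_J(y)$ on $\mathcal W_J^+$ is analytic in $(y,\lambda)$ for $y$ near the unit circle and $\lambda$ near $\lambda^*$.

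*Step 1: the saturated system.* Let $\lambda=\lambda^*$ and $|y|=1$. By Lemmas 5 and 6, $L_J(y)$ has index zero on $\mathcal W_J$, and preimages of $\mathcal W_J^+$ lie in $\mathcal W_J^+$.

If $y\ne1$, then $w_J(1,\dots,1,y)<1$. So $L_J(y)$ is injective by (4), and hence invertible on $\mathcal W_J^+$.

If $y=1$, the argument of Theorem 3 shows that the null space is spanned by the stationary law $\phi^*$ of the system with $Q_N$ saturated. The image of $\mathcal W_J^+$ has codimension at most one, so it is the hyperplane of total mass zero. This hyperplane does not contain $\phi^*$. Thus $0$ is an isolated, algebraically simple eigenvalue.

Such an eigenvalue and its rank-one spectral projection persist analytically under analytic perturbations [17, Chapter VII]. Call them $\epsilon(y,\lambda)$ and $E(y,\lambda)$. Near $(1,\lambda^*)$, the inverse of $L_J(y)$ is $E/\epsilon$ plus an analytic term.

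To identify $\epsilon$, let $t$ be the analytic solution near $0$ of (6), with $i=N$, $A=J$ and $z=y-1$. Evaluate the eigenvector equation at $x_j=\beta_j(t)$ for $j\in J$. At this point $g_j=1$, and the components of the eigenvector are close to one. Multiplying over the slots gives
$$(1-\epsilon)^H=G(y,\lambda):=\sigma(t)\,\beta_N(t)^{k_N}y^{-k_N}.$$
The function $v\mapsto\log G(e^v,\lambda)$ vanishes at $v=0$. Differentiating (6) shows that its first derivative there, and its second derivative there at $\lambda^*$, are
$$-\frac{k_N(1-u_N)}{1-\rho_J}\qquad\text{and}\qquad\frac{2k_N}{\eta(1-\rho_J)}.$$
The implicit function theorem, applied to $v^{-1}\log G$, gives exactly one further zero $v=\log\zeta(\lambda)$ near $0$. It has the stated properties.

By compactness we can now fix $R>1$, close to one, and shrink the neighbourhood of $\lambda^*$ so that $|\zeta|<R$ and $L_J(y)$ is invertible near the annulus $1\le|y|\le R$, except at $y=1$ and $y=\zeta$.

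*Step 2: the pole.* Let $\lambda$ be real and stable, so that $\zeta>1$. For $1<r_N<\zeta$ we have $G(r_N,\lambda)<1$, so $J$ is good as well. By Theorem 3, $F(y)$ is analytic on $|y|<\zeta$ with values in $\mathcal W_J^+$.

The balance equations read $L_J(y)F(y)=\mathcal V(y)F(0)$, where
$$(\mathcal V(y)f)_{h+1}=\mathbf 1\{h\in\mathcal H_N\}(1-g_N)f_h .$$
By Step 1, $F$ therefore continues beyond $|y|=R$, with at most a simple pole at $\zeta$. Its residue is a multiple of $\phi=E(\zeta,\lambda)\phi^*$, which is analytic in $\lambda$. From now on take $r_N=R$. Then
$$F(y)=\frac{\alpha\phi}{1-y/\zeta}+\tilde\psi(y),\qquad\tilde\psi\in\mathcal W^+,$$
for some scalar $\alpha$. Substituting this in the balance equations gives
$$L\tilde\psi=-\alpha\chi,\qquad\chi(y)=\frac{L_J(y)\phi}{1-y/\zeta}-\mathcal V(y)\phi\quad(|y|=R).$$
Here $\chi\in\mathcal W$ is analytic in $\lambda$.

*Step 3: the boundary layer.* At $\lambda^*$, with $r_N=R$, all $L_A$ with $A\subsetneq[N]$ are injective. This follows from Lemma 5, combined with Step 1 when $A=J$. By Lemma 6, $L(\lambda^*)$ is Fredholm on $\mathcal W$.

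Its null space meets $\mathcal W^+$ only in $0$. Otherwise there would be a stationary law, and by (1) it would give no mass to the empty state, which is reachable from every state.

The subspace $\mathcal W^+$ is complemented and the null space is finite-dimensional. So there is a bounded projection onto $\mathcal W^+$ that annihilates the null space. Composing it with a pseudo-inverse of $L(\lambda^*)$ gives a bounded operator $\Xi:\mathcal W\to\mathcal W^+$ with $\Xi L(\lambda^*)=I$ on $\mathcal W^+$.

For $\lambda$ near $\lambda^*$, the operator $\Xi L(\lambda)$ is still invertible on $\mathcal W^+$. Hence $\tilde\psi=\alpha\psi$, where $\psi=-(\Xi L(\lambda))^{-1}\Xi\chi$ is analytic in $\lambda$.

Finally, normalization of $\pi_1$ gives
$$\alpha=\frac{1-\zeta^{-1}}{\sum_{q_J}\phi_1(q_J)+(1-\zeta^{-1})\sum_q\psi_1(q)}.$$
The denominator is analytic and equals one at $\lambda^*$. Absorbing it into $\phi$ and $\psi$ gives (17). ∎

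## 6 Conclusion

For a fixed number of $k$-limited queues with Poisson arrivals, light tails and nonzero switch-over time, closeness to instability is not an essential obstacle to computing the steady state. The number of product forms needed for a given accuracy stays bounded as queues become critical, and the load enters the running time only through its number of digits. With one critical queue, the known heavy-traffic limit is the first term of a convergent series. It remains open whether Theorem 1 extends to renewal arrivals or to zero switch-over times.

## References

[1] I.J.B.F. Adan, J. Wessels and W.H.M. Zijm. A compensation approach for two-dimensional Markov processes. *Adv. Appl. Probab.* 25, 1993.

[2] A. Al Hanbali, R. de Haan, R.J. Boucherie and J.-K. van Ommeren. Time-limited and k-limited polling systems: a matrix analytic solution. arXiv:0910.0702.

[3] J.P.C. Blanc. An algorithmic solution of polling models with limited service disciplines. *IEEE Trans. Commun.* 40, 1992.

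[4] M.A.A. Boon and E.M.M. Winands. Heavy-traffic analysis of k-limited polling systems. *Probab. Engrg. Inform. Sci.* 28, 2014.

[5] M.A.A. Boon and E.M.M. Winands. Critically loaded k-limited polling systems. *Proc. VALUETOOLS '15*, 95–102. arXiv:1505.04996.

[6] M.A.A. Boon and E.M.M. Winands. Open problems for critically loaded k-limited polling systems. *Queueing Syst.* 100, 281–283, 2022.

[7] S.C. Borst, O.J. Boxma and H. Levy. The use of service limits for efficient operation of multistation single-medium communication systems. *IEEE/ACM Trans. Netw.* 3, 1995.

[8] O.J. Boxma and W.P. Groenendijk. Two queues with alternating service and switching times. In *Queueing Theory and its Applications*. North-Holland, 1988.

[9] Y. Chen, R.J. Boucherie and J. Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. *Queueing Syst.* 84, 2016.

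[10] J.W. Cohen and O.J. Boxma. *Boundary Value Problems in Queueing System Analysis*. North-Holland, 1983.

[11] J.G. Dai and J.M. Harrison. Reflected Brownian motion in an orthant: numerical methods for steady-state analysis. *Ann. Appl. Probab.* 2, 1992.

[12] J.D. Esary, F. Proschan and D.W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1967.

[13] C. Fricker and M.R. Jaïbi. Monotonicity and stability of periodic polling models. *Queueing Syst.* 15, 1994.

[14] A. Gopal and L.N. Trefethen. Solving Laplace problems with corner singularities via rational functions. *SIAM J. Numer. Anal.* 57, 2019.

[15] J. Guang, X. Chen and J.G. Dai. Uniform moment bounds for generalized Jackson networks in multi-scale heavy traffic. Preprint, 2024.

[16] K. Hoffman. *Banach Spaces of Analytic Functions*. Prentice-Hall, 1962.

[17] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

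[18] A.A. Kutsenko. Algebra of 2D periodic operators with local and perpendicular defects. arXiv:1602.00830.

[19] D.-S. Lee. A two-queue model with exhaustive and limited service disciplines. *Stoch. Models* 12, 1996.

[20] K.K. Leung. Cyclic-service systems with probabilistically-limited service. *IEEE J. Sel. Areas Commun.* 9, 1991.

[21] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[22] D.J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

[23] J.A.C. Resing. Polling systems and multitype branching processes. *Queueing Syst.* 13, 1993.

[24] M. van Vuuren and E.M.M. Winands. Iterative approximation of k-limited polling systems. *Queueing Syst.* 55, 2007.

[25] S. Weinberg. Systematic solution of multiparticle scattering problems. *Phys. Rev.* 133, 1964.

[26] I. Fredholm. Sur une classe d'équations fonctionnelles. *Acta Math.* 27, 1903.
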